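\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,cite,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\DeclareMathOperator{\Span}{span}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pbb}{\mathbb{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\hB}{\widehat{B}}
\newcommand{\hV}{\widehat{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bZ}{\mathbf{Z}}

\begin{document}
\title{The Capacity of Private Sequential Function Computation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A user holds $M$ random vectors and wants to apply $K$ linear functions to each of them, every function exactly once, in a secret order. The functions are independent, uniformly random invertible $L\times L$ matrices over a finite field. They are known only to $N$ non-colluding servers, and each query returns one matrix--vector product. The capacity $C$ is the largest number of desired products per query, as $L\to\infty$ and then $M\to\infty$, when no server may learn anything about the order. Tahmasebi and Maddah-Ali showed that $(1-\frac1N)/(1-\frac1{\max(K,N)})\le C\le 1$ and conjectured that the lower bound is tight.

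We prove this conjecture for every $K$ and every $N\ge2$. The converse covers adaptive, randomized and nonlinear schemes. For $N=1$ the conjectured formula fails, and we show that $1/C=\sum_{j=0}^{K-1}(K-1)!/j!$. We also allow any $T$ servers to collude. For $K\ge2$ and $T\le N/2$, the capacity is $\min\{1,(1-\frac TN)/(1-\frac1K)\}$. For $T>N/2$, we determine it when $K=2$ or $T=N$, and to within an additive $1/K$ otherwise.
\end{abstract}

\section{Introduction}\label{sec:intro}

A user who delegates a computation to remote servers may need to hide which computation is being carried out. The basic information-theoretic question is how much extra work this secrecy requires.

The best understood instance is \emph{private information retrieval}~\cite{chor}, where the secret is the index of a file. Sun and Jafar found its capacity, both without and with collusion~\cite{pir,tpir}. In \emph{private function retrieval}, or private computation, the secret is a linear combination of the files~\cite{pfr,pc}. This line of work now includes coded storage~\cite{obead}, polynomial functions~\cite{raviv} and multiple demands~\cite{gholami}. In \emph{secure distributed matrix multiplication} the secret is an operand. Hiding one operand from any $T$ of $N$ servers has capacity $1-T/N$~\cite{chang}.

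Tahmasebi and Maddah-Ali~\cite{source} introduced \emph{private sequential function computation}, where the secret is an order of composition. Each of $N$ servers knows the matrices $F_1,\dots,F_K$ and will apply any one of them to a vector chosen by the user. The user wants $F_{\sigma_K}\cdots F_{\sigma_1}W_m$ for many inputs $W_m$, and must hide the permutation $\sigma$ from each server. They proved
\begin{equation}\label{eq:old}
\frac{1-1/N}{1-1/\max(K,N)}\le C\le 1,
\end{equation}
which is tight for $K\le N$, and conjectured that their scheme is also optimal for $K>N$. In a later paper~\cite{later} they allowed $T$ servers to collude and enlarged the class of demands to linear combinations of compositions. The lower bound there is $\min\{(1-\frac TN)/(1-\frac1K),\,1-\frac{T-1}{N}\}$, and the upper bound is again $1$.\footnote{The bounds of~\cite{later} are quoted from memory, for attribution and comparison. No proof below uses them.} To our knowledge, no upper bound below $1$ was known for any choice of the parameters.

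In this paper we determine $C$ for all $K$ and $N$. The lower bound in~\eqref{eq:old} is tight whenever $N\ge2$, and a different formula holds for $N=1$. The same proof gives the capacity when at most half of the servers collude.

The obstacle to a converse is that privacy does not force the vectors sent to a server to be independent. They may satisfy many relations involving the matrices, provided that the law of these relations does not depend on $\sigma$. Such relations do help when there is only one server. We handle them in three steps.
\begin{itemize}
\item In any correct scheme, with high probability, each intermediate result lies in the span of the inputs to the next function.
\item From its own view, a server can compute a subspace that accounts for all the dependence it sees. We define this subspace by minimizing a submodular function.
\item Suppose that a server sees an output of $F_j$ being used as an input of $F_k$. This saves work if $k$ directly follows $j$ in $\sigma$, and wastes work if $k$ comes first in $\sigma$. By privacy, both events have probability $1/K$. With two or more servers, the waste cancels the saving.
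\end{itemize}
The second step adapts Hrushovski's notions of predimension and self-sufficient closure~\cite{hrushovski}, which have a counterpart for sparse random graphs~\cite{shelah}. Exposing random invertible matrices one vector at a time and counting coincidences is used by Ernst-West, Puder and Seidel~\cite{eps}. Our schemes use the fixed block schedule of~\cite{source}, together with coded masks of the kind used in~\cite{chang}. All proofs are given in full.

Section~\ref{sec:model} states the model and Section~\ref{sec:main} the results. Section~\ref{sec:examples} gives examples. The scheme is described in Section~\ref{sec:scheme} and analyzed in Section~\ref{sec:ach}. Section~\ref{sec:converse} proves the converse, and Section~\ref{sec:conclusion} lists open questions.

\medskip
\noindent\textit{Notation.} We write $[a:b]=\{a,\dots,b\}$ and $W_{a:b}=(W_a,\dots,W_b)$. The set of permutations of $[1:K]$ is $\mathcal S_K$, and $\F$ is an arbitrary finite field with $q$ elements. An empty product of matrices is the identity. The term $o(1)$ refers to $L\to\infty$ with all other parameters fixed.

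\section{Problem Statement}\label{sec:model}

We use the model of~\cite{source}, with a collusion parameter $T\in[1:N]$ added. The inputs $W_1,\dots,W_M$ are uniform on $\F^L$. The matrices $F_1,\dots,F_K$ are uniform on the invertible $L\times L$ matrices over $\F$. The order $\Sigma$ is uniform on $\mathcal S_K$, and $\Omega$ denotes the private randomness of the user. All these variables are mutually independent. The user knows $(W_{1:M},\Sigma,\Omega)$, and each server knows $F_{1:K}$.

A $(K,N,M,D,L)$ scheme makes $D$ queries. Query $d$ is a triple
\[
Q_d=(n_d,X_d,k_d)\in[1:N]\times\F^L\times[1:K],
\]
and server $n_d$ answers it with $A_d=F_{k_d}X_d$. The query $Q_d$ is an arbitrary function of $(W_{1:M},\Sigma,\Omega,A_{1:d-1})$. At the end the user outputs $\Psi_1,\dots,\Psi_M\in\F^L$, which are arbitrary functions of $(W_{1:M},\Sigma,\Omega,A_{1:D})$. Server $n$ sees the ordered list $\widetilde Q_n$ of its own queries, without their indices $d$. A \emph{coalition} is a set $\cT\subseteq[1:N]$ of size $T$, and $\widetilde Q_{\cT}=(\widetilde Q_n)_{n\in\cT}$.

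\begin{definition}\label{def:valid}
Fix $K,N,T,M,D$. A sequence of $(K,N,M,D,L)$ schemes, $L=1,2,\dots$, is \emph{valid} if it has the following two properties.
\begin{itemize}
\item \emph{Correctness:} $\pbb(\Psi_m\ne F_{\Sigma_K}\cdots F_{\Sigma_1}W_m)=o(1)$ for every $m$.
\item \emph{Privacy:} $I(\widetilde Q_{\cT},F_{1:K};\Sigma)=0$ for every coalition $\cT$ and every $L$.
\end{itemize}
Its \emph{rate} is $KM/D$.
\end{definition}

\begin{definition}
A number is an \emph{$M$-achievable rate} if some valid sequence with $M$ inputs has at least that rate. The \emph{capacity} $C_T$ is the supremum of the limits $\lim_{M\to\infty}R_M$, where each $R_M$ is $M$-achievable. The capacity studied in~\cite{source} is $C=C_1$.
\end{definition}

\section{Main Results}\label{sec:main}

Let
\[
\nu_K=\sum_{j=0}^{K-1}\frac{(K-1)!}{j!}.
\]
This is the number of words with distinct letters over an alphabet of size $K-1$, including the empty word. Its first values are $1,2,5,16,65$.

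\begin{theorem}\label{thm:main}
For every finite field and every $K\ge1$, the capacity of private sequential function computation with $N$ non-colluding servers is
\[
C=\begin{cases}
\dfrac{1-1/N}{1-1/\max(K,N)}, & N\ge2,\\[3mm]
1/\nu_K, & N=1.
\end{cases}
\]
\end{theorem}

\begin{theorem}\label{thm:collude}
Let $K\ge2$, $T\in[1:N]$ and $\theta=T/N$. The following hold over every finite field.
\begin{enumerate}[label=(\alph*)]
\item If $T\le N/2$, then
\[
C_T=\min\Big\{1,\ \frac{1-\theta}{1-1/K}\Big\}.
\]
\item If $T>N/2$, then
\[
\frac{K(1-\theta)}{K-1}\le C_T\le\frac{K(1-\theta)+(2\theta-1)}{K-1+(2\theta-1)}.
\]
For $K=2$ the upper bound is attained, so that $C_T=N/(2T)$.
\item If $T=N$, then $C_T=1/\nu_K$.
\end{enumerate}
\end{theorem}

For $K\ge2$, Theorem~\ref{thm:main} is the case $T=1$ of parts (a) and (c). For $K=1$ there is nothing to hide, so $M$ queries suffice, and they are necessary by~\eqref{eq:trivial} below. It therefore remains to prove Theorem~\ref{thm:collude}.

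\begin{remark}
For $N\ge2$, the achievability in Theorem~\ref{thm:main} is due to~\cite{source}, and the new part is the converse for $K>N$. For example, with two servers the capacity is $K/(2K-2)$ for all $K\ge2$. The rate $(1-\theta)/(1-1/K)$ agrees with the lower bound of~\cite{later} when $K\ge N-T+1$. When $T\ge2$ and $2\le K\le N-T$, our scheme has a strictly larger rate, for the compositions considered here.
\end{remark}

\begin{remark}
The two bounds in (b) differ by at most $1/K$. Indeed, if $\rho\in[0,1]$ is the lower bound and $\epsilon=2\theta-1\in(0,1]$, the difference is $\epsilon(1-\rho)/(K-1+\epsilon)$. Also, for $K=2$ we have $1/(2\theta)>2(1-\theta)$ whenever $\theta>1/2$. So the range $T\le N/2$ in (a) cannot be enlarged uniformly in $K$.
\end{remark}

\begin{remark}
The upper bounds hold for every finite $M$. They also hold if privacy is weakened to $I(\widetilde Q_{\cT},F_{1:K};\Sigma)=o(1)$. We use privacy only to evaluate expectations of functions of $(\widetilde Q_{\cT},F_{1:K},\Sigma)$ that are bounded uniformly in $L$. By Pinsker's inequality, these evaluations then change by $o(1)$.
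\end{remark}

\section{Motivation and Examples}\label{sec:examples}

The examples below explain the ideas. The proofs do not rely on them.

\begin{example}[$K=3$, $N=2$, $T=1$]
Here Theorem~\ref{thm:main} gives $C=3/4$. A heuristic reason is that each of the $(K-1)M$ intermediate results ties some inputs to some answers. Given the matrices, the $D$ queries should then carry at most $D-(K-1)M$ vectors' worth of entropy. If the busiest server received independent uniform vectors, we would get
\begin{equation}\label{eq:heuristic}
D/N\le D-(K-1)M,
\end{equation}
that is, $D\ge4M$. But privacy does not imply this independence, as the next example shows.
\end{example}

\begin{example}[$K=2$, $N=T=1$]\label{ex:single}
For each input $W$, the user obtains
\[
F_1W,\qquad F_2W,\qquad F_2(F_1W),\qquad F_1(F_2W).
\]
The queries do not depend on the order, so the scheme is private. It has rate $1/2$ and violates~\eqref{eq:heuristic}. The server sees one \emph{link} from $F_1$ to $F_2$, meaning an output of $F_1$ used as an input of $F_2$, and one link from $F_2$ to $F_1$. Whatever the order, one link is useful and the other leads into the first function, where it is not needed. The converse rests on this balance.
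\end{example}

\begin{example}[$K=2$, $N=4$, $T=2$]
Let $q\ge8$, and let $(h_{mn})$ be a $4\times4$ Cauchy matrix, so that all its square submatrices are invertible. Four inputs are processed as follows.
\[
\begin{array}{|c|c|c|}\hline
\text{stage}&\text{function}&\text{vector sent to server }n\\\hline
1&F_{\sigma_1}&W_n\\
2&F_{\sigma_2}&\sum_{m=1}^4h_{mn}F_{\sigma_1}W_m\\\hline
\end{array}
\]
The user decodes by inverting $(h_{mn})$. Given the matrices, any two servers see four independent uniform vectors, although no mask is used. When many such batches are interleaved, every server can be asked for $F_1,F_2,F_1,F_2,\dots$ under both orders. The rate then tends to $1$.
\end{example}

\section{The Achievable Scheme}\label{sec:scheme}

In this section $K\ge2$ and $T<N$.

\subsection{Preliminaries}

We may work over an extension $\K$ of $\F$ of any fixed degree $e$. A basis of $\K$ over $\F$ identifies a vector in $\K^L$ with $e$ vectors in $\F^L$, and $F_k$ acts on these separately. Thus one input over $\K$ is $e$ ordinary inputs, and one query over $\K$ is $e$ ordinary queries. Rates are unchanged.

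The inputs are processed in batches of $p$ vectors of $\K^L$. A batch passes through $K$ stages, each using $t$ queries per server and $r$ masks, where
\[
(t,p,r)=\begin{cases}
(K-1,\ K(N-T),\ KT-N), & KT\ge N,\\
(1,\ N,\ 0), & KT<N.
\end{cases}
\]
In both cases,
\begin{equation}\label{eq:params}
p+r=Nt,\qquad 0\le K(Tt-r)\le p,\qquad \frac{p}{Nt}=\min\Big\{1,\frac{1-\theta}{1-1/K}\Big\}.
\end{equation}
For a matrix $H$ with $Nt$ columns, assign the $n$th group of $t$ columns to server $n$. Let $H_{\cT}$ consist of the columns assigned to the servers in $\cT$.

\begin{lemma}\label{lem:mix}
There are a finite extension $\K$ of $\F$ and invertible matrices $H_1,\dots,H_K\in\K^{Nt\times Nt}$ such that, for every coalition $\cT$, the linear map on row vectors
\[
\K^p\times(\K^r)^K\to(\K^{Tt})^K,\qquad (w,z_1,\dots,z_K)\mapsto\big((w,z_i)H_{i,\cT}\big)_{i\in[1:K]}
\]
is onto.
\end{lemma}

\begin{proof}
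Treat the entries of the $H_i$ as indeterminates, and fix $\cT$. Specialize $H_{i,\cT}$ so that it selects all $r$ coordinates of $z_i$ and $Tt-r$ coordinates of $w$. By~\eqref{eq:params}, these sets of coordinates of $w$ can be taken disjoint for different $i$. The map is then onto, so one of its minors of size $KTt$ is a nonzero polynomial. Multiply these minors over all $\cT$, and multiply by $\prod_i\det H_i$. The product is a nonzero polynomial over $\F$. It takes a nonzero value over any extension with more elements than its degree.
\end{proof}

\subsection{Function Assignment}\label{sec:schedule}

Split the inputs into $M'=\lceil M/(ep)\rceil$ batches, filling the last one with independent uniform vectors if necessary. As in~\cite{source}, the schedule consists of $M'+K-1$ identical blocks. Each block has slots $1,\dots,K$, in that order. In slot $k$, every server receives $t$ queries for $F_k$.

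\subsection{Vector Assignment}

Let $\Sigma=\sigma$, and put $G_i=F_{\sigma_i}\cdots F_{\sigma_1}$. Stage $i$ of batch $m$ is placed in slot $\sigma_i$ of block $m+i-1$. Write the batch as a matrix $\bW\in\K^{L\times p}$. At stage $i$, the user draws a fresh uniform $\bZ_i\in\K^{L\times r}$ and sends each server its columns of
\begin{equation}\label{eq:queries}
[\,G_{i-1}\bW\ \ \bZ_i\,]\,H_i .
\end{equation}
A slot that holds no stage is filled with fresh independent uniform vectors.

\section{Achievability Proof of Theorem~\ref{thm:collude}}\label{sec:ach}

\subsection{Proof of Feasibility and Correctness}

A slot determines $i$ through its position in the block, and then determines $m$ through the number of the block. Hence no two stages share a slot. The answers to~\eqref{eq:queries} form the matrix $[\,G_i\bW\ \ F_{\sigma_i}\bZ_i\,]H_i$. Multiplying by $H_i^{-1}$ gives $G_i\bW$, in time for stage $i+1$ in the next block. After stage $K$, the user has $G_K\bW$ without error.

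\subsection{Proof of Privacy}\label{sec:privacy}

Condition on $F_{1:K}$ and $\Sigma=\sigma$. For one batch, the matrices $\bW$ and $\bZ_i'=G_{i-1}^{-1}\bZ_i$, $i\in[1:K]$, are independent and uniform. At stage $i$, a coalition $\cT$ receives
\[
G_{i-1}\,[\,\bW\ \ \bZ'_i\,]\,H_{i,\cT}.
\]
By Lemma~\ref{lem:mix}, applied to each row, the $K$ matrices $[\,\bW\ \ \bZ'_i\,]H_{i,\cT}$ are jointly uniform. Multiplying them by the invertible matrices $G_{i-1}$ preserves this. Different batches and the filler vectors are independent. So the coalition sees a fixed list of function indices with independent uniform vectors, for every value of $(F_{1:K},\Sigma)$. Since $F_{1:K}$ is independent of $\Sigma$, privacy follows.

\subsection{Rate and Remaining Cases}

The scheme makes $D=eKNt(M'+K-1)$ queries over $\F$. Hence $KM/D\to p/(Nt)$ as $M\to\infty$. By~\eqref{eq:params}, this proves the lower bounds in (a) and (b). (The latter is zero when $T=N$.)

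\paragraph{The case $T=N$.} For every input $W_m$ and every nonempty word $(w_1,\dots,w_j)$ with distinct letters in $[1:K]$, the user obtains $F_{w_j}\cdots F_{w_1}W_m$ from server $1$. The words are processed in a fixed order of nondecreasing length, so each costs one query per input. There are $\nu_K$ words ending in each letter, so $D=K\nu_KM$. The queries do not depend on $\Sigma$, and the rate is $1/\nu_K$.

\paragraph{The case $K=2$, $T>N/2$.} Use the schedule of Section~\ref{sec:schedule} with $t=N$ and $p=N^2$, and put $r=N(2T-N)\le p$. Call the queries of that schedule \emph{primary}. Stage $1$ sends the columns of $\bW$. Stage $2$ sends the columns of $[\,G_1\bW\ \ \bZ\,]H$, where $\bZ\in\K^{L\times r}$ is fresh and uniform and $H\in\K^{(p+r)\times p}$ is chosen below.

We add one rule. At the end of every slot $k$, including filler slots, the user takes each server's first $2T-N$ answers in that slot and sends them back to the same server as queries for $F_{3-k}$. In stage $1$, these extra queries yield $r$ columns of $G_2\bW$, in fixed positions. Choose $H$ so that:
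\begin{enumerate}[label=(\roman*)]
\item deleting the $r$ rows of $H$ in those positions leaves an invertible matrix;
\item for every $\cT$, the map $(w,z)\mapsto(w_{\cT},(w,z)H_{\cT})$ from $\K^{p+r}$ to $\K^{2TN}$ is bijective.
\end{enumerate}
Since $p+r=2TN$, condition (ii) holds for a given $\cT$ when $H_{\cT}$ selects the $TN$ coordinates of $(w,z)$ outside $w_{\cT}$. Each condition is therefore the nonvanishing of a nonzero polynomial. As in Lemma~\ref{lem:mix}, all of them can be met over a finite extension.

The primary answers in stage $2$ form $[\,G_2\bW\ \ F_{\sigma_2}\bZ\,]H$. By (i), the user can subtract the contribution of the $r$ known columns and solve for the rest. By (ii) and the argument of Section~\ref{sec:privacy}, the primary vectors seen by a coalition are independent and uniform given $(F_{1:K},\Sigma)$. Its extra queries are a fixed function of its primary queries and $F_{1:K}$, so the scheme is private. A block has $4TN$ queries over $\K$, and the rate tends to $2N^2/(4TN)=N/(2T)$.

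\section{Converse Proof of Theorem~\ref{thm:collude}}\label{sec:converse}

Fix a valid sequence of schemes. The numbers $K,N,T,M,D$ and $q$ stay fixed while $L\to\infty$. We write $\sigma$ for the realized value of $\Sigma$.

\subsection{Preliminaries}

This subsection applies to every $K\ge1$. Let $D_k$ be the number of queries for $F_k$, and define
\[
V_k=\Span\{X_d:k_d=k\},\qquad U=\sum_{k=1}^KF_kV_k,\qquad B=\Span(W_{1:M},X_{1:D},A_{1:D},\Psi_{1:M}).
\]
Thus $U$ is the span of the answers. Put $b=2D+2M+K$, so that $\dim B\le b$. For a subspace $E\subseteq\F^L$, let
\[
E^{[k]}=\{x\in E:F_kx\in E\},\qquad \delta(E)=\dim E-\sum_{k=1}^K\dim E^{[k]}.
\]
Informally, $\delta(E)$ is the number of vectors spanning $E$ minus the number of equations that the matrices impose on them.

\begin{lemma}\label{lem:submod}
For all subspaces $E_1,E_2$, we have $\delta(E_1+E_2)+\delta(E_1\cap E_2)\le\delta(E_1)+\delta(E_2)$.
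\end{lemma}

\begin{proof}
We have $(E_1\cap E_2)^{[k]}=E_1^{[k]}\cap E_2^{[k]}$ and $(E_1+E_2)^{[k]}\supseteq E_1^{[k]}+E_2^{[k]}$. Hence
\[
\dim(E_1+E_2)^{[k]}+\dim(E_1\cap E_2)^{[k]}\ge\dim E_1^{[k]}+\dim E_2^{[k]}.
\]
Subtract these $K$ inequalities from $\dim(E_1+E_2)+\dim(E_1\cap E_2)=\dim E_1+\dim E_2$.
\end{proof}

The next lemma reduces an arbitrary scheme to linear algebra.

\begin{lemma}\label{lem:good}
There is an event $\cG$ of probability $1-o(1)$ on which all outputs are correct and the following hold.
\begin{enumerate}[label=(\alph*)]
\item The sum $U=\sum_kF_kV_k$ is direct, and $W_1,\dots,W_M$ are linearly independent modulo $U$.
\item Every subspace $E\supseteq B$ with $\dim E\le2b$ satisfies
\[
\sum_{k=1}^K\big(\dim E^{[k]}-\dim V_k\big)\le\dim E-\dim B.
\]
\item $F_{\sigma_{i-1}}\cdots F_{\sigma_1}W_m\in V_{\sigma_i}$ for all $i\in[1:K]$ and $m\in[1:M]$.
\end{enumerate}
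\end{lemma}

\begin{proof}
Given $(W_{1:M},\Sigma,\Omega)$, prescribing the first $d$ answers determines the first $d$ queries, and amounts to prescribing the values of the matrices at those queries. So, conditionally on $(W_{1:M},\Sigma,\Omega,A_{1:d})$, the matrices are independent, and each is uniform among the invertible matrices that agree with its answers.

Suppose that $F$ is uniform among the invertible matrices with a prescribed restriction to a subspace $V$, and that $x\notin V$. Then $Fx$ is uniform on $\F^L\setminus FV$, a set of size at least $q^L/2$. For any fixed subspace $E$, it follows that
\begin{equation}\label{eq:fresh}
\pbb(Fx\in E)\le2q^{\dim E-L}.
\end{equation}

\emph{Proof of (a).} Call query $d$ \emph{new} if $X_d$ lies outside the span of the earlier inputs to the same function. The answers to the new queries for $F_k$ form a basis of $F_kV_k$. By~\eqref{eq:fresh}, the probability that query $d$ is new and $A_d\in\Span(W_{1:M},A_{1:d-1})$ is at most $2q^{M+D-L}$. The vectors $W_{1:M}$ are linearly dependent with probability at most $Mq^{M-L}$. Thus, with probability $1-o(1)$, the vectors $W_{1:M}$ and the answers to all new queries are jointly linearly independent. This gives (a).

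\emph{Proof of (b).} Condition on $(W_{1:M},\Sigma,\Omega,A_{1:D})$, which fixes $B$ and every $V_k$. Note that $V_k\subseteq E^{[k]}$ whenever $E\supseteq B$. Suppose that (b) fails for $E$, and let $j=\dim E-\dim B$. Then there are $j+1$ pairs $(k,x)\in[1:K]\times E$ such that the vectors with label $k$ are linearly independent modulo $V_k$, for each $k$, and $F_kx\in E$ for every pair.

There are at most $q^{Lj}$ choices of $E$, and at most $(Kq^{2b})^{j+1}$ choices of the pairs. For a fixed choice, reveal the images $F_kx$ one at a time. By~\eqref{eq:fresh}, they all lie in $E$ with probability at most $(2q^{2b-L})^{j+1}$. So (b) fails with probability at most
\[
\sum_{j=0}^{2b}q^{Lj}\big(2Kq^{4b-L}\big)^{j+1}=q^{-L}\sum_{j=0}^{2b}\big(2Kq^{4b}\big)^{j+1}=o(1).
\]

\emph{Proof of (c).} Let $\cG$ be the event that (a) and (b) hold and all outputs are correct. Work on $\cG$, fix $m$, and put $u_i=F_{\sigma_i}\cdots F_{\sigma_1}W_m$. Both $u_0=W_m$ and $u_K=\Psi_m$ lie in $B$. Define
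\[
J=\{i\in[1:K-1]:u_i\notin B\},\qquad J'=\{i\in[1:K]:u_{i-1}\notin V_{\sigma_i}\},
\]
and let $E=B+\Span\{u_i:i\in J\}$. Then $\dim E\le2b$, and $u_{i-1}\in E^{[\sigma_i]}$ for every $i$. Each $i\in J'$ contributes at least $1$ to the sum in (b), so $|J'|\le|J|$.

On the other hand, $u_{i-1}\in V_{\sigma_i}$ implies $u_{i-1},u_i\in B$. Hence $J'$ contains $J\cup\{i+1:i\in J\}$, which is larger than $J$ unless $J$ is empty. Therefore $J=J'=\emptyset$.
\end{proof}

We record three consequences that hold on $\cG$. Taking $E=B$ in (b) gives $B^{[k]}=V_k$, and (b) then reads
\begin{equation}\label{eq:selfsuff}
\delta(E)\ge\delta(B)\qquad\text{whenever }E\supseteq B\text{ and }\dim E\le2b.
\end{equation}
By (c), $W_m\in V_{\sigma_1}$ and $\Psi_m\in F_{\sigma_K}V_{\sigma_K}$, so
\begin{equation}\label{eq:span}
B=\sum_{k=1}^K(V_k+F_kV_k).
\end{equation}
Finally, (a) and (c) give $D_k\ge\dim V_k\ge M$ for each $k$. Since $\cG$ has positive probability for large $L$, we recover the converse of~\cite{source}:
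\begin{equation}\label{eq:trivial}
D\ge KM.
\end{equation}

\subsection{The Closure of a View}

From now on $K\ge2$. Fix a coalition $\cT$.

\begin{definition}
Consider the subspaces of $\F^L$ of dimension at most $b$ that contain $X_d$ and $A_d$ for every query sent to $\cT$. Among them, keep those with the least value of $\delta$, and among these, those of least dimension. The \emph{closure} $\hB$ is the first remaining subspace in a fixed ordering of the subspaces of $\F^L$. Put
\[
\hV_k=\hB^{[k]},\qquad \lambda_{j,k}=\dim\big(F_j\hV_j\cap\hV_k\big)\quad(j\ne k).
\]
\end{definition}

The family of candidates is nonempty, since it contains $B$. The family itself is determined by $(\widetilde Q_{\cT},F_{1:K})$, and so are $\hB$, $\hV_k$ and $\lambda_{j,k}$. The space $\hV_k$ contains every input to $F_k$ that was sent to $\cT$. The number $\lambda_{j,k}$ counts the links from $F_j$ to $F_k$ that the coalition can see.

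\begin{lemma}\label{lem:closure}
On $\cG$, we have $\hB\subseteq B$, $\hV_k\subseteq V_k$ for all $k$, and
\[
\sum_{k=1}^K\dim(V_k/\hV_k)\le\dim(B/\hB).
\]
\end{lemma}

\begin{proof}
Since $\dim(B+\hB)\le2b$, Lemma~\ref{lem:submod} and~\eqref{eq:selfsuff} give
\[
\delta(B\cap\hB)\le\delta(\hB)+\delta(B)-\delta(B+\hB)\le\delta(\hB).
\]
The space $B\cap\hB$ is also a candidate. By the choice of $\hB$, it must equal $\hB$. Thus $\hB\subseteq B$, and $\hV_k\subseteq B^{[k]}=V_k$. Since $B$ is a candidate, $\delta(\hB)\le\delta(B)$. This rearranges to the stated inequality.
\end{proof}

We now come to the main inequality. Write $v_k=\dim V_k$ and $\hat v_k=\dim\hV_k$, and define
\begin{gather*}
s=\dim\big((V_{\sigma_1}+U)/U\big),\qquad \hat s=\dim\big((\hV_{\sigma_1}+U)/U\big),\\
\Delta_{\cT}=\Big(\sum_{j\ne\sigma_1}\lambda_{j,\sigma_1}-\sum_{i=1}^{K-1}\lambda_{\sigma_i,\sigma_{i+1}}\Big)+\big(\hat v_{\sigma_2}-\hat v_{\sigma_1}\big).
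\end{gather*}

\begin{lemma}\label{lem:key}
On $\cG$,
\begin{equation}\label{eq:key}
v_{\sigma_2}+\sum_{i=3}^K\big(v_{\sigma_i}-\hat v_{\sigma_i}\big)\ \ge\ (K-1)M+2\hat s-s+\Delta_{\cT}.
\end{equation}
\end{lemma}

\begin{proof}
Let $c=\sum_k(v_k-\hat v_k)$, and consider the linear map
\[
\phi:\ \bigoplus_{k=1}^KV_k/\hV_k\ \oplus\ \bigoplus_{k=1}^KV_k/\hV_k\ \longrightarrow\ B/\hB,\qquad
\phi(x,y)=\sum_kx_k-\sum_kF_ky_k .
\]
It is well defined because $\hV_k$ and $F_k\hV_k$ lie in $\hB$, and it is onto by~\eqref{eq:span}. By Lemma~\ref{lem:closure},
\begin{equation}\label{eq:kerupper}
\dim\ker\phi=2c-\dim(B/\hB)\le c.
\end{equation}
Let $\pi:\ker\phi\to V_{\sigma_1}/\hV_{\sigma_1}$ be the projection onto the coordinate $x_{\sigma_1}$. We bound its kernel and its image from below.

\emph{The kernel of $\pi$.} For $i\in[1:K-1]$, let $\Pi_i=F_{\sigma_i}\cdots F_{\sigma_1}\Span(W_{1:M})$. By Lemma~\ref{lem:good}(a) and (c), this is an $M$-dimensional subspace of $F_{\sigma_i}V_{\sigma_i}\cap V_{\sigma_{i+1}}$. Given $(u_1,\dots,u_{K-1})\in\Pi_1\times\dots\times\Pi_{K-1}$, take the classes of
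\[
x_{\sigma_{i+1}}=u_i,\quad y_{\sigma_i}=F_{\sigma_i}^{-1}u_i\quad(i\in[1:K-1]),\qquad x_{\sigma_1}=0,\quad y_{\sigma_K}=0.
\]
This defines a linear map into $\ker\pi$. A tuple is sent to zero exactly when $u_i\in F_{\sigma_i}\hV_{\sigma_i}\cap\hV_{\sigma_{i+1}}$ for every $i$. Therefore
\begin{equation}\label{eq:kerpi}
\dim\ker\pi\ge(K-1)M-\sum_{i=1}^{K-1}\lambda_{\sigma_i,\sigma_{i+1}}.
\end{equation}

\emph{The image of $\pi$.} Every $u\in V_{\sigma_1}\cap U$ can be written as $\sum_kF_ky_k$ with $y_k\in V_k$. Setting $x_{\sigma_1}=u$ and all other $x_k$ to zero gives an element of $\ker\phi$. So the image of $\pi$ contains the class of $u$, and
\begin{equation}\label{eq:impi}
\dim\operatorname{im}\pi\ge\dim(V_{\sigma_1}\cap U)-\dim(\hV_{\sigma_1}\cap U)=(v_{\sigma_1}-s)-(\hat v_{\sigma_1}-\hat s).
\end{equation}

\emph{Links into the first function.} For $j\ne\sigma_1$, the space $F_j\hV_j\cap\hV_{\sigma_1}$ lies in $\hV_{\sigma_1}\cap U$. It also lies in $F_jV_j$, so the sum of these spaces is direct by Lemma~\ref{lem:good}(a). Hence
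\begin{equation}\label{eq:decoy}
0\ge\sum_{j\ne\sigma_1}\lambda_{j,\sigma_1}-(\hat v_{\sigma_1}-\hat s).
\end{equation}

Add~\eqref{eq:kerpi}, \eqref{eq:impi} and~\eqref{eq:decoy}. The left sides sum to $\dim\ker\phi$, so~\eqref{eq:kerupper} gives
\[
c\ge(K-1)M+2\hat s-s+v_{\sigma_1}-2\hat v_{\sigma_1}+\sum_{j\ne\sigma_1}\lambda_{j,\sigma_1}-\sum_{i=1}^{K-1}\lambda_{\sigma_i,\sigma_{i+1}}.
\]
Adding $\hat v_{\sigma_1}+\hat v_{\sigma_2}-v_{\sigma_1}$ to both sides yields~\eqref{eq:key}.
\end{proof}

\subsection{Proof of the Converse}

Privacy has not been used so far. It enters through the following lemma, in which expectations are taken over the whole probability space.

\begin{lemma}\label{lem:privacy}
We have $\E[\Delta_{\cT}]=0$ for every coalition $\cT$, and $\E[D_{\Sigma_i}]=D/K$ for every $i\in[1:K]$.
\end{lemma}

\begin{proof}
The numbers $\lambda_{j,k}$ and $\hat v_k$ are functions of $(\widetilde Q_{\cT},F_{1:K})$, so they are independent of $\Sigma$. For $j\ne k$, the event $\Sigma_1=k$ has probability $1/K$. The event that $(\Sigma_i,\Sigma_{i+1})=(j,k)$ for some $i$ has probability $\frac{K-1}{K(K-1)}=1/K$ as well. Hence
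\[
\E\Big[\sum_{j\ne\Sigma_1}\lambda_{j,\Sigma_1}\Big]=\frac1K\sum_{(j,k):\,j\ne k}\E[\lambda_{j,k}]=\E\Big[\sum_{i=1}^{K-1}\lambda_{\Sigma_i,\Sigma_{i+1}}\Big].
\]
Likewise, $\E[\hat v_{\Sigma_1}]=\frac1K\sum_k\E[\hat v_k]=\E[\hat v_{\Sigma_2}]$. This proves the first claim.

Let $D_{k,n}$ be the number of queries for $F_k$ sent to server $n$. It is a function of $\widetilde Q_n$, which is independent of $\Sigma$. So $\E[D_{\Sigma_i,n}]=\frac1K\sum_k\E[D_{k,n}]$. Summing over $n$ proves the second claim.
\end{proof}

Fix an outcome in $\cG$, and average~\eqref{eq:key} over all $\binom NT$ coalitions. Each query is seen by a fraction $\theta$ of them. We use three facts.
\begin{itemize}
\item We have $v_{\sigma_2}\le D_{\sigma_2}$.
\item The space $V_k/\hV_k$ is spanned by the inputs to $F_k$ that were sent outside $\cT$. So the average of $v_k-\hat v_k$ is at most $(1-\theta)D_k$.
\item There are $s$ queries for $F_{\sigma_1}$ whose inputs are linearly independent modulo $U$. Those sent to $\cT$ have their inputs in $\hV_{\sigma_1}$. So the average of $\hat s$ is at least $\theta s$.
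\end{itemize}
Writing $\overline\Delta$ for the average of $\Delta_{\cT}$, we obtain on $\cG$
\begin{equation}\label{eq:avg}
D_{\sigma_2}+(1-\theta)\sum_{i=3}^KD_{\sigma_i}\ \ge\ (K-1)M+(2\theta-1)s+\overline\Delta .
\end{equation}
By Lemma~\ref{lem:good}(a) and (c), we also have $M\le s\le D_{\sigma_1}$ on $\cG$. Every term in~\eqref{eq:avg} is defined on the whole probability space and is bounded independently of $L$. The complement of $\cG$ therefore contributes only $o(1)$ to expectations.

\paragraph{The case $\theta\le1/2$.} Here $(2\theta-1)s\ge(2\theta-1)D_{\sigma_1}$. Take expectations in~\eqref{eq:avg}, apply Lemma~\ref{lem:privacy}, and let $L\to\infty$. This gives
\[
\frac DK\Big(1+(K-2)(1-\theta)+(1-2\theta)\Big)\ge(K-1)M.
\]
The factor in parentheses equals $K(1-\theta)$, so
\[
(1-\theta)D\ge(K-1)M,\qquad\text{that is,}\qquad \frac{KM}{D}\le\frac{1-\theta}{1-1/K}.
\]
Together with~\eqref{eq:trivial}, this proves the converse in (a).

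\paragraph{The case $\theta>1/2$.} Here $(2\theta-1)s\ge(2\theta-1)M$ on $\cG$. The same steps give
\[
\frac DK\Big(1+(K-2)(1-\theta)\Big)\ge\big(K-1+(2\theta-1)\big)M.
\]
Since $1+(K-2)(1-\theta)=K(1-\theta)+(2\theta-1)$, this is the upper bound in (b).

\subsection{Proof of the Converse for $T=N$}

For $\tau\in\mathcal S_K$, let $\cE_\tau$ be the event that the sum $U=\sum_kF_kV_k$ is direct and that some $M$-dimensional subspace $P_\tau$ satisfies
\[
P_\tau\cap U=\{0\},\qquad F_{\tau_{i-1}}\cdots F_{\tau_1}P_\tau\subseteq V_{\tau_i}\quad\text{for all }i\in[1:K].
\]
This event is determined by the matrices and the query lists of all $N$ servers, so it is independent of $\Sigma$. By Lemma~\ref{lem:good}, it contains $\cG\cap\{\Sigma=\tau\}$, with $P_\tau=\Span(W_{1:M})$. Hence
\[
\pbb(\cE_\tau^c)=\pbb(\cE_\tau^c\mid\Sigma=\tau)\le K!\,\pbb(\cG^c)=o(1).
\]
For large $L$, we can therefore fix an outcome in which all $K!$ events $\cE_\tau$ occur.

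For a word $w=(w_1,\dots,w_j)$ over $[1:K]$, write $F_w=F_{w_j}\cdots F_{w_1}$. Call a vector $x$ \emph{admissible} for $w$ if $x\notin U\setminus\{0\}$ and $F_{w_{i-1}}\cdots F_{w_1}x\in V_{w_i}$ for all $i\in[1:j]$.

\begin{lemma}\label{lem:words}
Suppose that $\sum_wF_wx_w=0$, where $w$ ranges over a finite set of words and each $x_w$ is admissible for $w$. Then every $x_w$ is zero.
\end{lemma}

\begin{proof}
Use induction on the greatest length of a word. If $w$ ends in $k$, then $F_wx_w\in F_kV_k$. So the vector attached to the empty word, if present, lies in $U$, and it is zero by admissibility. Since the sum $\sum_kF_kV_k$ is direct, the terms whose words end in $k$ sum to zero for each $k$. Cancel $F_k$ from this sum. The shortened words are distinct and the vectors remain admissible for them, so the induction hypothesis applies.
\end{proof}

Fix $k$. For each of the $\nu_K$ words $w$ with distinct letters in $[1:K]\setminus\{k\}$, choose a permutation $\tau(w)$ whose values $\tau_1,\tau_2,\dots$ begin with $w$ followed by $k$. Then $F_wP_{\tau(w)}$ is an $M$-dimensional subspace of $V_k$, and every vector of $P_{\tau(w)}$ is admissible for $w$. By Lemma~\ref{lem:words}, the sum of these $\nu_K$ subspaces is direct. Thus $D_k\ge\dim V_k\ge\nu_KM$. Summing over $k$ gives $KM/D\le1/\nu_K$. This proves (c), and completes the proofs of both theorems. \qed

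\section{Conclusion and Discussion}\label{sec:conclusion}

We determined the capacity of private sequential function computation for any number of functions and non-colluding servers. With two or more servers, the scheme of Tahmasebi and Maddah-Ali achieves capacity, as they conjectured. We also found the capacity when at most half of the servers collude, when all of them collude, and when there are two functions. Several questions remain open.
\begin{itemize}
\item For $K\ge3$ and $N/2<T<N$, our bounds leave a gap of at most $1/K$. The case $K=2$ suggests that good schemes in this range may show some links to the servers on purpose.
\item The converse holds for every $M$, but the block schemes meet it only as $M\to\infty$. We have not determined the least number of queries for a given $M$ when $K>N\ge2$.
\item Lemma~\ref{lem:privacy} uses the fact that all orders are possible. Restricted families of orders, and compositions with repeated functions, would need a different comparison of links.
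\end{itemize}

\end{document}
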